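# Exact coherence thresholds for recovering structured multichannel representations by $\ell^1$ minimization and greedy algorithms

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

In sparse source separation, a multichannel signal is modeled as $X=\mathbf AS\Phi^T$, where $\mathbf A$ is a mixing matrix and $\Phi$ is a dictionary. Suppose that $S$ has at most $C$ nonzero columns, each with one nonzero entry. Gribonval and Nielsen gave a condition on $C$ and on the coherences $\mu(\mathbf A)$, $\mu(\Phi)$ under which Basis Pursuit and Matching Pursuits recover $S$. For $C\ge2$ it requires $\mu(\mathbf A)<1/2$, which excludes every underdetermined stereo mixture.

We replace it by necessary and sufficient conditions, valid for all values of the three parameters. Basis Pursuit succeeds exactly when it succeeds for $\Phi$ alone, provided that no two columns of $\mathbf A$ are collinear. Matching Pursuits are affected by the mixing matrix, and we compute their worst-case threshold exactly. As $\mu(\mathbf A)$ approaches one, it is of order $\sqrt{1-\mu(\mathbf A)}/\mu(\Phi)$. We also allow several nonzero entries per column, and locate the greedy threshold of an individual mixing matrix up to two values of $C$.

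## 1. INTRODUCTION

Basis Pursuit (BP) [2] and Matching Pursuit [3] are standard methods for computing sparse representations. In a dictionary of coherence $\mu$, both recover every representation with $C$ terms when $(2C-1)\mu<1$ [4, 5, 6, 7], and this bound cannot be improved [8, 9]. The dictionaries of source separation are usually far too coherent for it to apply, because sources may come from nearby directions. Gribonval and Nielsen [1] showed that the structure of the support can partly make up for this. Our aim is to determine exactly how far it does.

We work over $\mathbb K=\mathbb R$ or $\mathbb C$, with inner products linear in the first variable. The mixing matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb K^{M\times N}$ and the dictionary $\Phi=[\phi_1,\dots,\phi_K]\in\mathbb K^{T\times K}$ have columns of unit norm. The coherence $\mu(\cdot)$ is the largest modulus of an inner product between two distinct columns. The multichannel atoms are $\mathbf g_{n,k}=\mathbf a_n\phi_k^T$, and $[X,Y]=\operatorname{Trace}(XY^*)$. We write $\mathcal S_{R,C}$ for the family of sets $I\subseteq[1,N]\times[1,K]$ with at most $C$ nonempty columns, each of size at most $R$. This family is *identifiable* if $S\mapsto\mathbf AS\Phi^T$ is injective on the matrices whose support belongs to it.

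Starting from the residual $X$, Matching Pursuit (MP) repeatedly selects an atom whose inner product with the residual has maximum modulus, and subtracts the projection onto that atom. Orthogonal Matching Pursuit (OMP) subtracts instead the projection onto all the atoms selected so far. Both stop if the residual vanishes.

**Definition 1** *Let $X=\mathbf AS\Phi^T$. BP* recovers *$S$ if $S$ is the unique minimizer of $\|S'\|_1=\sum_{n,k}|s'_{nk}|$ subject to $\mathbf AS'\Phi^T=X$. Matching Pursuits* recover *$S$ if the atoms indexed by $\operatorname{supp}(S)$ are linearly independent and both MP and OMP select only these atoms, however ties are broken.*

In the second case OMP returns $S$ in $|\operatorname{supp}(S)|$ steps, and the coefficients computed by MP converge to $S$. This is the type of recovery established in [1, 6, 7].

The main result of [1], Theorem 1 there, states that $\mathcal S_{1,C}$ is identifiable and is recovered by BP and Matching Pursuits when

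$$C<\frac12\Big(1+\frac1{\mu(\Phi)}\Big)-\max\Big(0,\frac{\mu(\mathbf A)}{\mu(\Phi)}-1\Big).\tag{1}$$

For $C\ge2$ this forces $\mu(\mathbf A)<1/2$, whereas three unit vectors in $\mathbb K^2$ always have coherence at least $1/2$.

The same model has since been studied under the names of Kronecker compressed sensing and hierarchical sparsity. Without structure, the relevant coherence is $\max(\mu(\mathbf A),\mu(\Phi))$ [10, 11]. Coherence guarantees for modified greedy algorithms are given in [12] for product supports and in [15] for hierarchical supports. Hierarchical hard thresholding pursuit recovers $\mathcal S_{1,C}$ when a hierarchical restricted isometry constant is below $1/\sqrt3$ [13, 14], and that constant is at least $\mu(\mathbf A)$.

One can also proceed in two stages, computing first $\mathbf AS$ and then $S$ [16]. Combined with results on joint sparsity [17], this gives uniqueness and a recovery method whenever $(2C-1)\mu(\Phi)<1$ and $\mu(\mathbf A)<1$. We therefore claim no novelty for uniqueness. To our knowledge, however, the thresholds of the algorithms considered in [1], which are not told the structure, have not been determined.

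Fix $0\le\alpha<1$, $0<\mu<1$ and an integer $C\ge1$, and put $m=C-1$. A pair $(\mathbf A,\Phi)$, of any dimensions, is *admissible* if $\mu(\mathbf A)\le\alpha$ and $\mu(\Phi)\le\mu$. When

$$(2C-1)\mu<1,\tag{2}$$

we define, for $|t|\le1$,

$$\Delta(t)=1-(m-1)\mu-m\mu^2t^2,\qquad h(t)=\frac{1+\mu t}{\Delta(t)}.$$

With $t_*=\max(0,1-2\alpha^2)$, we then set

$$\Gamma=m\mu\cdot\begin{cases}
(1+\alpha)\max\Big(h(-\alpha),\ \dfrac{\alpha}{1-\alpha}\,h(\alpha)\Big),&\alpha\le\frac12,\\[3mm]
\sqrt{\dfrac{1+\alpha}{1-\alpha}}\ \max\limits_{t_*\le t\le1/2}\sqrt{1-t^2}\,h(t),&\alpha\ge\frac12.
\end{cases}\tag{3}$$

The two expressions agree at $\alpha=1/2$. Our main result is the following.

**Theorem 1**

1. *BP recovers every $S$ with support in $\mathcal S_{1,C}$, for every admissible pair, if and only if (2) holds. The same condition characterizes identifiability for every admissible pair.*
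2. *Matching Pursuits recover every $S$ with support in $\mathcal S_{1,C}$, for every admissible pair, if and only if (2) holds and $\Gamma<1$.*
3. *If $\alpha\ge1/2$, the conditions in part 2 remain necessary when one only asks that every run of OMP, continued until the residual vanishes, return $S$.*

The size of the greedy threshold is described by

$$\kappa(\alpha)=\begin{cases}1+\alpha,&0\le\alpha\le1/2,\\ 2\alpha(1+\alpha),&1/2\le\alpha\le1/\sqrt2,\\ \sqrt{(1+\alpha)/(1-\alpha)},&1/\sqrt2\le\alpha<1.\end{cases}$$

**Corollary 1** *Let $\tau=1/\big((1+\kappa(\alpha))\mu\big)$. The conditions in part 2 hold if $C\le\tau$, and fail if $C\ge\tau+5/2$.*

For example, when $\mu=1/100$ the largest permitted values of $C$ are as follows.

| $\alpha$ | 0.25 | 0.5 | 0.8 | 0.96 |
|---|---|---|---|---|
| Condition (1) | 26 | 1 | none | none |
| Matching Pursuits (exact) | 45 | 41 | 26 | 13 |
| Basis Pursuit (exact) | 50 | 50 | 50 | 50 |

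Section 2 treats BP and shows that, under (2), a greedy algorithm can only err by assigning a correct atom of $\Phi$ to a wrong source. Section 3, the core of the paper, determines when this can happen and proves Theorem 1. Section 4 considers $R\ge1$ and individual mixing matrices.

## 2. SEPARATING THE MIXING MATRIX FROM THE DICTIONARY

This section collects the facts in which the size of $\mu(\mathbf A)$ plays no role. We denote the columns of $S$ by $\mathbf s_k$.

### 2.1. Recovery by $\ell^1$ minimization

We compare BP with the minimization of a sum of norms, for which hypothesis (b) below is the usual null space condition [19].

**Lemma 1** *Suppose that $\mathbf s_k=0$ for $k\notin\Lambda$, and that each $\mathbf s_k$ is the unique minimizer of $\|\mathbf s\|_1$ subject to $\mathbf A\mathbf s=\mathbf A\mathbf s_k$. Let $\nu$ be a norm on the range of $\mathbf A$ such that*

*(a) $\nu(\mathbf A\mathbf s)\le\|\mathbf s\|_1$ for all $\mathbf s$, with equality for the columns of $S$;*

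*(b) $\sum_{k\in\Lambda}\nu(z_k)<\sum_{k\notin\Lambda}\nu(z_k)$ for every nonzero $Z=[z_1,\dots,z_K]$ with columns in the range of $\mathbf A$ and $Z\Phi^T=0$.*

*Then BP recovers $S$.*

**Proof.** Let $S'\ne S$ be feasible and put $Z=\mathbf A(S'-S)$. If $Z=0$, the assumption on the columns gives $\|S'\|_1>\|S\|_1$. Otherwise

$$\|S'\|_1\ge\sum_k\nu(\mathbf A\mathbf s_k+z_k)\ge\|S\|_1-\sum_{k\in\Lambda}\nu(z_k)+\sum_{k\notin\Lambda}\nu(z_k)>\|S\|_1.\qquad\square$$

When each column has one nonzero entry, the Euclidean norm satisfies (a). For this norm, (b) follows from its scalar version, as shown by Foucart and Gribonval [20] in dimension two and by Lai and Liu [21] in general. We include the short averaging argument.

**Theorem 2** *Assume $\mu(\mathbf A)<1$ and let $\Lambda\subseteq[1,K]$. BP recovers every $S$ that has at most one nonzero entry per column and vanishes outside the columns in $\Lambda$ if and only if*

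$$\sum_{k\in\Lambda}|z_k|<\sum_{k\notin\Lambda}|z_k|\qquad\text{for all }z\in\operatorname{Ker}(\Phi)\setminus\{0\}.\tag{4}$$

**Proof.** Assume (4). If $\mathbf A\mathbf s=c\,\mathbf a_n$, taking the inner product with $\mathbf a_n$ gives $|c|\le|s_n|+\mu(\mathbf A)\sum_{n'\ne n}|s_{n'}|$. Hence $\|\mathbf s\|_1>|c|$ unless $\mathbf s$ is supported on $\{n\}$. The columns of $S$ thus satisfy the assumption of Lemma 1, and (a) holds with $\nu=\|\cdot\|_2$.

Let $Z\ne0$ satisfy $Z\Phi^T=0$. For almost every unit vector $g\in\mathbb K^M$, the sequence $(\langle z_k,g\rangle)_k$ is a nonzero element of $\operatorname{Ker}(\Phi)$. Apply (4) to it and average over the sphere. The average of $|\langle z,g\rangle|$ is a fixed positive multiple of $\|z\|_2$, so (b) follows.

Conversely, let $z$ violate (4). Place its restriction to $\Lambda$ in the first row of $S$, and minus its restriction to the complement in the first row of $S'$, all other rows being zero. Then $S'\ne S$ represents the same signal and $\|S'\|_1\le\|S\|_1$. $\square$

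Thus every guarantee that BP recovers all single-channel representations supported on $\Lambda$ carries over without loss, whether or not it is based on coherence.

### 2.2. Selection of columns by greedy algorithms

The next definition is the dual form of Tropp's Exact Recovery Condition [6].

**Definition 2** *A set $I$ is* safe *if its atoms are linearly independent and every nonzero $X$ in their span satisfies $|[X,\mathbf g_{i'}]|<\max_{i\in I}|[X,\mathbf g_i]|$ for all $i'\notin I$.*

If $\operatorname{supp}(S)$ is safe, then Matching Pursuits recover $S$, since by induction all residuals stay in that span.

Put $G_{jk}=\langle\phi_j,\phi_k\rangle$ and $\|y\|_{\mathbf A}=\max_n|\langle y,\mathbf a_n\rangle|$. The latter is a norm on the range of $\mathbf A$. For $X=\sum_{j\in\Lambda}w_j\phi_j^T$ we have

$$[X,\mathbf g_{n,k}]=\langle y_k,\mathbf a_n\rangle,\qquad y_k:=\sum_{j\in\Lambda}G_{jk}w_j.$$

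The following lemma uses the diagonal dominance argument familiar from joint sparsity [17] and from block incoherent dictionaries [18].

**Lemma 2** *Assume $\mu(\Phi)\le\mu$ and (2). Let $I\in\mathcal S_{R,C}$, let $\Lambda$ be its set of nonempty columns, and suppose that $\{\mathbf a_n:(n,k)\in I\}$ is linearly independent for each $k$. If $I$ is not safe, there exist $X=\sum_{j\in\Lambda}w_j\phi_j^T$ in the span of its atoms and $(n,k)\notin I$, with $k\in\Lambda$, such that*

$$\langle y_k,\mathbf a_n\rangle=1=\max_j\|y_j\|_{\mathbf A},\qquad\max_{j\in\Lambda}\|w_j\|_{\mathbf A}\le\frac1{1-m\mu}.$$

**Proof.** For any nontrivial linear combination of the atoms of $I$, the number $\omega=\max_j\|w_j\|_{\mathbf A}$ is positive. By the triangle inequality and (2), for every $k'\notin\Lambda$,

$$\max_{k\in\Lambda}\|y_k\|_{\mathbf A}\ge(1-m\mu)\omega>C\mu\,\omega\ge\|y_{k'}\|_{\mathbf A}.$$

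Hence the atoms are independent, and the largest correlation is attained only in columns of $\Lambda$. If $I$ is not safe, then for some $X\neq0$ it is attained outside $I$. Multiplying $X$ by a scalar gives the claim. $\square$

### 2.3. An example without identifiability

The necessity of (2) comes from the single-channel case [8, 9]. If (2) fails, let $\phi_1,\dots,\phi_{2C}$ be the unit vertices of a centered regular simplex. They sum to zero and have coherence $1/(2C-1)\le\mu$. For any $\mathbf A$,

$$\sum_{k\le C}\mathbf a_1\phi_k^T=-\sum_{k>C}\mathbf a_1\phi_k^T.$$

So $\mathcal S_{1,C}$ is not identifiable, and no algorithm recovers both representations.

## 3. THE EXACT THRESHOLD FOR GREEDY ALGORITHMS

In Sections 3.1–3.4 we assume (2). Then $m\mu<1/2$, and for $|t|\le1$,

$$\Delta(t)\ge\Delta(1)=(1+\mu)(1-m\mu)>\frac12,\qquad\frac{1-\mu}{1+\mu-m\mu}\le h(t)\le\frac1{1-m\mu}.\tag{5}$$

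We first show that the existence of an unsafe set forces $\Gamma\ge1$, and then construct matching examples.

### 3.1. Consequences of a wrong selection

Let $(\mathbf A,\Phi)$ be admissible, suppose that $I\in\mathcal S_{1,C}$ is not safe, and apply Lemma 2. Relabel the nonempty columns as $0,\dots,m$, so that the wrong atom is $v\phi_0^T$. Write $w_j=c_ju_j$, where $u_j$ is the column of $\mathbf A$ that $I$ assigns to $j$. Thus $v$ is a column of $\mathbf A$ other than $u_0$. If there are fewer than $C$ nonempty columns, add dummy indices with $c_j=0$, $u_j=u_0$, $G_{jj}=1$ and $G_{ij}=G_{ji}=0$ for $i\ne j$.

After multiplying the column $v$ and the signal $X$ by the same unimodular scalar, we may assume that $\gamma:=\langle u_0,v\rangle\in[0,\alpha]$. Put

$$x_j=|c_j|,\qquad r_j=\langle u_j,u_0\rangle,\qquad b_j=\langle y_j,u_j\rangle=\sum_{i=0}^mc_iG_{ij}\langle u_i,u_j\rangle.$$

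Lemma 2 gives

$$|b_j|\le1,\qquad x_j\le\frac1{1-m\mu}\qquad(0\le j\le m).\tag{6}$$

Since $\langle y_0,v\rangle=1$ and $v-\gamma u_0$ is orthogonal to $u_0$,

$$1-\gamma b_0=\sum_{j=1}^mc_jG_{j0}\langle u_j,v-\gamma u_0\rangle.\tag{7}$$

The left side is nonzero. Hence $m\ge1$, and therefore $\mu<1/3$.

### 3.2. Estimate for coherent mixing matrices

We replace the $u_j$ by vectors in a plane, and then use convexity to make $u_1,\dots,u_m$ coincide.

**Lemma 3** *In the setting of Section 3.1, if $\alpha\ge1/2$ then $\Gamma\ge1$.*

**Proof.** *Step 1: reduction to the plane.* Let $q=\sqrt{(1+\alpha)/(1-\alpha)}$ and $t_j=\max(t_*,|r_j|)$. We claim that

$$|\langle u_j,v-\gamma u_0\rangle|\le(1-\gamma)\,q\sqrt{1-t_j^2}.\tag{8}$$

If $t_j=|r_j|$, this is the Cauchy–Schwarz inequality in $u_0^\perp$, because $\|v-\gamma u_0\|_2=\sqrt{1-\gamma^2}\le(1-\gamma)q$.

Otherwise $|r_j|<t_j=1-2\alpha^2$, and the right side of (8) equals $2\alpha(1+\alpha)(1-\gamma)$. If $u_j=v$, the left side is $(1+\gamma)(1-\gamma)$, and (8) follows from $2\alpha\ge1$. If $u_j\ne v$, the left side is at most $\alpha+\alpha t_j=2\alpha(1+\alpha)(1-\alpha)$, and (8) follows again.

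Since $|1-\gamma b_0|\ge1-\gamma$, equations (7) and (8) give

$$1\le q\mu\sum_{j=1}^mx_j\sqrt{1-t_j^2}.\tag{9}$$

Define $e_j=(t_j,\sqrt{1-t_j^2})\in\mathbb R^2$, so that $e_0=(1,0)$. Splitting each $u_j$ along $u_0$ and $u_0^\perp$, we get

$$|\langle u_i,u_j\rangle|\le\cos(\arcsin|r_i|-\arcsin|r_j|)\le e_i\cdot e_j.$$

The second inequality holds because $\psi\mapsto\max(\psi,\arcsin t_*)$ is 1-Lipschitz. From $|b_j|\le1$ we obtain $x_j\le1+\mu\sum_{i\ne j}x_i\,e_i\cdot e_j$. With $E=\sum_{i=0}^mx_ie_i$, this reads

$$(1+\mu)x_j\le1+\mu\,E\cdot e_j\qquad(0\le j\le m).\tag{10}$$

*Step 2: symmetrization.* Keeping $E$ fixed, define on the closed positive quadrant

$$p(z)=\frac{|z|^2}{|z|+\mu\,E\cdot z},\qquad p(0)=0.$$

In polar coordinates $p=\varrho/\ell(\varphi)$, where $\ell(\varphi)=1+\mu E\cdot(\cos\varphi,\sin\varphi)$. Since $E$ lies in the quadrant, we have $\ell\ge1$ and $\ell''=1-\ell\le0$ on $[0,\pi/2]$. The eigenvalues of the Hessian of $p$ are $0$ and

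$$\frac1\varrho\Big(\frac1\ell+\Big(\frac1\ell\Big)''\Big)=\frac{\ell^2+2\ell'^2-\ell\ell''}{\varrho\,\ell^3}>0.$$

Thus $p$ is convex on the open quadrant, and by continuity on the closed one.

Inequality (10) says that $p(x_je_j)\le1/(1+\mu)$. The same bound therefore holds at the mean

$$\frac1m\sum_{j=1}^mx_je_j=:x\,\big(t,\sqrt{1-t^2}\big).$$

Here $x>0$ by (9), and $t\in[t_*,1]$ because the corresponding sector is convex. The bound at the mean, and (10) for $j=0$, become

$$(1+\mu)x\le1+\mu tx_0+m\mu x,\qquad x_0\le1+m\mu tx.$$

Eliminating $x_0$ gives $\Delta(t)x\le1+\mu t$, that is, $x\le h(t)$. By (9),

$$1\le q\,m\mu\sqrt{1-t^2}\,h(t).$$

*Step 3: the range of $t$.* For $1/2\le t<1$, the logarithmic derivative of $\sqrt{1-t^2}\,h(t)$ is

$$-\frac t{1-t^2}+\frac\mu{1+\mu t}+\frac{2m\mu^2t}{\Delta(t)}<-\frac{4t}3+\frac{2t}3+\frac{2t}3=0,$$

by $\mu<1/3$, $2m\mu<1$ and (5). As $t_*\le1/2$, the maximum over $[t_*,1]$ is attained in $[t_*,1/2]$. Hence $\Gamma\ge1$. $\square$

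### 3.3. Estimate for incoherent mixing matrices

When $\alpha$ is small, the strongest interference comes from atoms that belong to the competing source $v$. The sign that maximizes this interference also reduces their coefficients, so we must keep track of phases.

**Lemma 4** *In the setting of Section 3.1, if $\alpha\le1/2$ then $\Gamma\ge1$.*

**Proof.** Write $\Delta=\Delta(\alpha)$ and $\beta=\mu+\alpha^2\mu^2$, so that

$$1-\Delta=\alpha^2\mu^2+(m-1)\beta.$$

Split $\{1,\dots,m\}$ into three classes: $U=\{j:u_j=u_0\}$, $V=\{j:u_j=v\}$, and the set $W$ of the remaining indices. Write $c_j=x_j\zeta_j$ with $|\zeta_j|=1$, and put $\eta_j=\zeta_jG_{j0}/\mu$ for $j\ge1$. Then $|\eta_j|\le1$.

*Step 1: elimination of $c_0$.* We have $c_0=b_0-\mu\sum_{i\ge1}x_i\eta_ir_i$, and the coefficient of $c_0$ in $\bar\zeta_jb_j$ is $\mu\bar\eta_j\bar r_j$. Substituting in $\operatorname{Re}(\bar\zeta_jb_j)\le1$ gives, for $j\ge1$,

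$$x_j\le d_j+\mu^2|r_j|^2x_j+\sum_{i\ne0,j}\big(\mu|\langle u_i,u_j\rangle|+\mu^2|r_i||r_j|\big)x_i,\tag{11}$$

where $d_j=1-\mu\operatorname{Re}(b_0\bar\eta_j\bar r_j)$.

*Step 2: bounds within each class.* Set

$$\xi_V=\frac{1-\gamma\mu}\Delta,\qquad\xi_W=\frac{1+\alpha\mu}\Delta.$$

Let $P\in\{V,W\}$. For $j\in P$ we have $|r_j|\le\alpha$, and we put $\delta_j=(x_j-\xi_P)_+$.

Fix $j\in P$. A term of the sum in (11) with $i\in P$ is at most $\beta(\xi_P+\delta_i)$. If there is a term with $i\notin P$, then $u_i\ne u_j$ and $m\ge2$. In that case (2) gives $\mu<1/5$ and $1-m\mu>3\mu$, so that $\Delta\le1-m\mu+\mu\le\frac43(1-m\mu)$. By (6), the term is then at most

$$\frac{\alpha\mu(1+\mu)}{1-m\mu}\le\frac45\,\frac\mu\Delta\le\frac{\mu(1-\alpha\mu)}\Delta\le\beta\xi_P.$$

Consequently (11) implies

$$\delta_j\le(d_j-\Delta\xi_P)_++\alpha^2\mu^2\delta_j+\beta\sum_{i\in P\setminus\{j\}}\delta_i.$$

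Summing over $j\in P$ gives

$$\Delta\sum_{j\in P}\delta_j\le\sum_{j\in P}(d_j-\Delta\xi_P)_+.\tag{12}$$

For $P=W$ the right side vanishes, so $x_j\le\xi_W$ on $W$.

For $P=V$, put $\varepsilon_0=1-\operatorname{Re}b_0$ and $\varepsilon_j=1-\operatorname{Re}\eta_j$. These numbers lie in $[0,2]$. For $b,\eta$ in the closed unit disc,

$$1-\operatorname{Re}(b\bar\eta)\le2(1-\operatorname{Re}b)+2(1-\operatorname{Re}\eta).$$

Indeed, on the circle this is $|b-\eta|^2\le2|1-b|^2+2|1-\eta|^2$, and both sides are real affine in each variable separately. Since $r_j=\gamma$ on $V$, (12) yields

$$\sum_{j\in V}\delta_j\le\frac{2\gamma\mu}\Delta\sum_{j\in V}(\varepsilon_0+\varepsilon_j).$$

Moreover $x_j(1-\varepsilon_j)\le x_j(1-\varepsilon_j/2)\le\xi_V(1-\varepsilon_j/2)+\delta_j$. Since $\gamma\mu<1/6$, we have $2\gamma\mu/\Delta\le\xi_V/2$. The terms in $\varepsilon_j$ can thus be dropped after summation, which leaves

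$$\sum_{j\in V}x_j(1-\varepsilon_j)\le|V|\,\xi_V+\frac{2m\gamma\mu}\Delta\,\varepsilon_0.\tag{13}$$

*Step 3: conclusion.* The inner product $\langle u_j,v-\gamma u_0\rangle$ vanishes on $U$, equals $1-\gamma^2$ on $V$, and has modulus at most $\alpha(1+\gamma)$ on $W$. Taking real parts in (7) and using (13), we get

$$1-\gamma+\gamma\varepsilon_0\le\mu(1-\gamma^2)|V|\,\xi_V+\mu\alpha(1+\gamma)|W|\,\xi_W+\frac{2m\mu^2}\Delta\,\gamma\varepsilon_0.$$

As $2m\mu^2<\mu<\Delta$, the terms in $\varepsilon_0$ can be dropped too. Hence

$$1\le\frac\mu\Delta\Big(|V|(1+\gamma)(1-\gamma\mu)+|W|\,\frac{\alpha(1+\gamma)}{1-\gamma}(1+\alpha\mu)\Big).$$

The right side is nondecreasing in $\gamma\in[0,1/2]$. Replacing $\gamma$ by $\alpha$ and using $|V|+|W|\le m$ gives $1\le\Gamma$. $\square$

### 3.4. Extremal examples

Let $\Phi_*=[\phi_0,\dots,\phi_m]$ be a real dictionary with

$$G_{0j}=\mu,\qquad G_{ij}=-\mu\qquad(i,j\ge1,\ i\ne j).$$

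It exists because this Gram matrix is diagonally dominant.

**Lemma 5** *If $\Gamma\ge1$, there are a real matrix $\mathbf A$ with $\mu(\mathbf A)\le\alpha$ and a matrix $S$ with support in $\mathcal S_{1,C}$ such that Matching Pursuits, applied to $\mathbf AS\Phi_*^T$, can select a wrong atom at the first step. They must do so if $\Gamma>1$. If $\alpha\ge1/2$, then $\mathbf A$ can be taken of size $2\times3$, and some complete run of OMP does not return $S$.*

**Proof.** Note that $m\ge1$. We choose a number $t$ and unit vectors $u_0,u,v$ with $\langle u_0,v\rangle=\alpha$ and $\langle u,u_0\rangle=-t$, as follows.

- If $\alpha<1/2$ and the first term attains the maximum in (3), take $u=v$ and $t=-\alpha$.
- If $\alpha<1/2$ and only the second term attains it, take $t=\alpha$ and $\langle u,v\rangle=\alpha$. The required Gram matrix is diagonally dominant.
- If $\alpha\ge1/2$, let $t$ attain the maximum in (3). Take $u_0,v,u\in\mathbb R^2$ with polar angles $0$, $\theta=\arccos\alpha$ and $\varphi=\arccos(-t)$. Since $t\ge t_*$, we have $\max(2\theta,\pi/2)\le\varphi\le\pi$. Hence $|\langle u,v\rangle|\le\alpha$. Also $t\le1/2\le\alpha$.

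Let the columns of $\mathbf A$ be the distinct vectors among $u_0,u,v$. In each case $\mu(\mathbf A)=\alpha$ and

$$m\mu\,h(t)\,\langle u,v-\alpha u_0\rangle=(1-\alpha)\Gamma.$$

Put $x=h(t)$ and $c_0=1+m\mu tx$. By (5), $m\mu x<1$, so $c_0>0$. Consider

$$X=c_0u_0\phi_0^T+x\sum_{j=1}^mu\,\phi_j^T.$$

Using $\Delta(t)x=1+\mu t$, we find

$$y_0=u_0+m\mu x\,(u+tu_0),\qquad y_j=u+\mu c_0\,(u_0+tu)\quad(j\ge1).\tag{14}$$

Every correct atom thus has correlation exactly $1$, while

$$\langle y_0,v\rangle=\alpha+(1-\alpha)\Gamma\ge1.$$

This proves the first two assertions.

Now let $\alpha\ge1/2$. We check that $v\phi_0^T$ has the largest correlation of all atoms. Put $f=m\mu x\sqrt{1-t^2}<1$ and $F(\psi)=\cos\psi+f\sin\psi$, so that $\langle y_0,v\rangle=F(\theta)$. The identity $(1+\mu t)(x-c_0)=(m-1)\mu x(1-t)$ shows that $c_0\le x$.

By (14), each of the remaining correlations $\langle y_0,u\rangle$, $\langle y_j,u_0\rangle$ and $\langle y_j,v\rangle$ therefore has the form $\cos\psi+f'\sin\psi$, with $0\le f'\le f$ and $\psi\in\{\varphi,\varphi-\theta\}$. These angles satisfy $\max(\theta,\pi/2-\theta)\le\psi\le\pi$. The function $F$ decreases on $[\pi/4,\pi]$, and $F(\pi/2-\theta)\le F(\theta)$ when $\theta\le\pi/4$. So these correlations lie in $[-1,F(\theta)]$, and OMP may begin with $v\phi_0^T$.

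For every later residual, the associated vector $y_0\in\mathbb R^2$ is orthogonal to $v$. Hence

$$|\langle y_0,u\rangle|=\|y_0\|_2\sqrt{1-\langle u,v\rangle^2}\ge\|y_0\|_2\sqrt{1-\alpha^2}=|\langle y_0,u_0\rangle|.$$

The atom $u_0\phi_0^T$ is never the only maximizer, so some complete run never selects it. Since $c_0\ne0$, that run does not return $S$. $\square$

### 3.5. Proof of the main results

**Proof of Theorem 1.** If (2) fails, Section 2.3 shows that every property in the theorem fails. Assume (2).

Condition (4) then holds whenever $|\Lambda|\le C$ [4, 5]. By Theorem 2, BP recovers every $S$ with support in $\mathcal S_{1,C}$, and this implies identifiability.

If $\Gamma<1$, Lemmas 3 and 4 show that every set in $\mathcal S_{1,C}$ is safe, so Matching Pursuits succeed. If $\Gamma\ge1$, Lemma 5 supplies the counterexamples for parts 2 and 3. $\square$

**Proof of Corollary 1.** Replacing $h$ by $1$ in (3) gives $m\mu\kappa$, where $\kappa=\kappa(\alpha)\ge1$. Under (2), the bounds (5) therefore yield

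$$\frac{\kappa m\mu(1-\mu)}{1+\mu-m\mu}\le\Gamma\le\frac{\kappa m\mu}{1-m\mu}.$$

If $C\le\tau$, then (2) holds and the upper bound is less than $1$. If $C\ge\tau+5/2$ and (2) holds, then $\mu<1/3$ and $m\ge\tau+3/2\ge\tau(1+\mu)/(1-\mu)$. The lower bound is then at least $1$. $\square$

## 4. BEYOND ONE SOURCE PER ATOM

We now allow up to $R$ nonzero entries per column, as in [1, Theorem 6]. We use the following result of Tropp [6]. If a matrix $D$ with unit columns $d_n$ satisfies $(2r-1)\mu(D)<1$, then for $|J|\le r$ the submatrix $D_J$ has independent columns, and its pseudo-inverse satisfies

$$\|D_J^+d_n\|_1\le\frac{r\mu(D)}{1-(r-1)\mu(D)}<1\qquad(n\notin J).\tag{15}$$

### 4.1. Basis Pursuit

For BP, the conditions on the two factors remain separate.

**Theorem 3** *BP recovers every $S$ with support in $\mathcal S_{R,C}$, for every admissible pair, if and only if $(2R-1)\alpha<1$ and $(2C-1)\mu<1$.*

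**Proof.** For necessity, use the simplex of Section 2.3 in either factor.

For sufficiency, apply Lemma 1 with $\nu(w)=\min\{\|\mathbf s\|_1:\mathbf A\mathbf s=w\}$ and with $\Lambda$ the set of nonzero columns. Each column of $S$ is a unique $\ell^1$ minimizer [4, 5], which also gives (a). If $Z\Phi^T=0$, then $z_j=-\sum_{k\notin\Lambda}(\Phi_\Lambda^+\phi_k)_j\,z_k$ for $j\in\Lambda$. The triangle inequality and (15) give (b). $\square$

### 4.2. Greedy algorithms with a given mixing matrix

Fix $\mathbf A$ with $N\ge2$. Assume that, for $1\le|J|\le R$, the columns of $\mathbf A_J$ are independent and

$$\rho_{J,n}:=\|\mathbf A_J^+\mathbf a_n\|_1<1\qquad(n\notin J).$$

This is the Exact Recovery Condition for $\mathbf A$ alone. Let $P_J$ be the orthogonal projector onto the range of $\mathbf A_J$, and define

$$\kappa_R(\mathbf A)=\max_{\substack{1\le|J|,|J'|\le R\\ n\notin J}}\frac{\|\mathbf A_{J'}^+(\mathbf a_n-P_J\mathbf a_n)\|_1}{1-\rho_{J,n}}.$$

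**Theorem 4** *Assume (2), and write $\kappa=\kappa_R(\mathbf A)$.*

1. *If $(1+\kappa)m\mu<1$, then Matching Pursuits recover every $S$ with support in $\mathcal S_{R,C}$, for every $\Phi$ with $\mu(\Phi)\le\mu$.*
2. *If $(1+\kappa)m\mu\ge(1+\mu)/(1-\mu)$, then they fail to recover some such $S$ for $\Phi=\Phi_*$.*

**Proof.** For all vectors $y,d$ we have $\langle y,P_Jd\rangle=\langle\mathbf A_J^*y,\mathbf A_J^+d\rangle$. It follows that $\|w\|_{\mathbf A}=\|\mathbf A_J^*w\|_\infty$ for $w$ in the range of $\mathbf A_J$. Since $\mathbf A_J^*$ maps that range onto $\mathbb K^J$,

$$\max\big\{|\langle w,d\rangle|:\ w\in\operatorname{Range}(\mathbf A_J),\ \|w\|_{\mathbf A}\le1\big\}=\|\mathbf A_J^+d\|_1.\tag{16}$$

Suppose that $I\in\mathcal S_{R,C}$ is not safe, and take $X$ and $(n,k)$ from Lemma 2. Let $J$ be column $k$ of $I$, and put $\rho=\rho_{J,n}$ and $d=\mathbf a_n-P_J\mathbf a_n$. Since $w_k\perp d$, (16) gives

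$$1=\langle y_k,P_J\mathbf a_n\rangle+\sum_{j\in\Lambda\setminus\{k\}}G_{jk}\langle w_j,d\rangle\le\rho+(1-\rho)\,\frac{\kappa m\mu}{1-m\mu}.$$

Thus $(1+\kappa)m\mu\ge1$, which proves part 1.

For part 2, take $J,J',n$ attaining $\kappa$, define $\rho$ and $d$ as above, and put

$$x=\frac{1-\mu}{1+\mu-m\mu(1-\mu)}.$$

By (16) there is $w\in\operatorname{Range}(\mathbf A_{J'})$ with $\|w\|_{\mathbf A}\le x$ and $\langle w,d\rangle=x\kappa(1-\rho)$. Choose $w_0\in\operatorname{Range}(\mathbf A_J)$ so that $y_0=w_0+m\mu w$ satisfies $\|\mathbf A_J^*y_0\|_\infty\le1$ and $\langle y_0,P_J\mathbf a_n\rangle=\rho$. Then $\|w_0\|_{\mathbf A}\le1+m\mu x$.

For $X=w_0\phi_0^T+\sum_{j=1}^mw\phi_j^T$ and $j\ge1$, we have

$$\|y_j\|_{\mathbf A}\le\mu(1+m\mu x)+(1-(m-1)\mu)x=1.$$

All correct atoms therefore have correlation of modulus at most $1$. The wrong atom $\mathbf a_n\phi_0^T$ has correlation $\rho+(1-\rho)\kappa m\mu x$, and the hypothesis of part 2 is equivalent to $\kappa m\mu x\ge1$. $\square$

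Taking $|J|=1$ and $J'=\{n\}$ shows that $\kappa_R(\mathbf A)\ge1$. When $\mu<1/3$, the two bounds on $m$ thus differ by less than $3/2$. When $\mu\ge1/3$, only $C=1$ satisfies (2). Since the example of Section 2.3 works for any $\mathbf A$, at most two values of $C$ are left undecided.

**Corollary 2** *Assume (2), $(2R-1)\alpha<1$ and*

$$\frac{R\alpha}{1-(R-1)\alpha}+2(C-1)\mu<1.$$

*Then Matching Pursuits recover every $S$ with support in $\mathcal S_{R,C}$, for every admissible pair.*

**Proof.** Let $\rho=R\alpha/(1-(R-1)\alpha)$. By (15), $\rho_{J,n}\le\rho$, and so $|\langle w,\mathbf a_n-P_J\mathbf a_n\rangle|\le(1+\rho)\|w\|_{\mathbf A}$. By (16), $1+\kappa_R(\mathbf A)\le2/(1-\rho)$, and Theorem 4 applies. $\square$

## 5. CONCLUSION

We have found the exact coherence conditions for each conclusion of the multichannel recovery theorem of [1]. With one source per atom, Basis Pursuit loses nothing to the mixing matrix, as long as no two source directions coincide. Matching Pursuits need the additional condition $\Gamma<1$, which allows about $1/((1+\kappa(\alpha))\mu)$ active atoms. For $\alpha\ge1/2$, the worst case already occurs with two channels and three sources.

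Some questions remain open. For $\alpha<1/2$, we have not determined when OMP can repair a wrong selection by making further iterations. For $R\ge2$, we have no exact formula for the greedy threshold in terms of the two coherences alone. Finally, all our results assume noiseless data and a known mixing matrix.

## 6. REFERENCES

[1] R. Gribonval and M. Nielsen, "Beyond sparsity: recovering structured representations by $\ell^1$ minimization and greedy algorithms," *Adv. Comput. Math.*, vol. 28, no. 1, pp. 23–41, 2008.

[2] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, 1998.

[3] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[4] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

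[5] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[6] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[7] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[8] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[9] C. Herzet, C. Soussen, J. Idier, and R. Gribonval, "Coherence-based partial exact recovery condition for OMP/OLS," arXiv:1211.7283, 2012.

[10] S. Jokar and V. Mehrmann, "Sparse solutions to underdetermined Kronecker product systems," *Linear Algebra Appl.*, vol. 431, 2009.

[11] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, 2012.

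[12] C. F. Caiafa and A. Cichocki, "Computing sparse representations of multidimensional signals using Kronecker bases," *Neural Comput.*, vol. 25, 2013.

[13] I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder, "Hierarchical restricted isometry property for Kronecker product measurements," arXiv:1801.10433, 2018.

[14] J. Eisert, A. Flinth, B. Groß, I. Roth, and G. Wunder, "Hierarchical compressed sensing," arXiv:2104.02721, 2021.

[15] L. Lu, H. Wu, W. Xu, Z. Wang, and H. V. Poor, "Hierarchically block-sparse recovery with prior support information," arXiv:2511.06173, 2025.

[16] Y. He and G. Joseph, "A hierarchical view of structured sparsity in Kronecker compressive sensing," arXiv:2409.08699, 2024.

[17] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[18] L. Peotta and P. Vandergheynst, "Matching pursuit with block incoherent dictionaries," *IEEE Trans. Signal Process.*, vol. 55, 2007.

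[19] E. van den Berg and M. P. Friedlander, "Joint-sparse recovery from multiple measurements," arXiv:0904.2051, 2009.

[20] S. Foucart and R. Gribonval, "Real versus complex null space properties for sparse vector recovery," *C. R. Acad. Sci. Paris, Ser. I*, vol. 348, pp. 863–865, 2010.

[21] M.-J. Lai and Y. Liu, "The null space property for sparse recovery from multiple measurement vectors," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.
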